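# A Sharp Smoothness Threshold for Approximating Feedback Stackelberg Equilibria by Stable, Nondegenerate Linear Quadratic Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Solvers for nonlinear feedback Stackelberg games rely on linear quadratic (LQ) approximations. This work asks how close a nonlinear game must be to an LQ game for their equilibria to be close at every horizon. We consider a time-invariant $N$-player LQ game with a stationary equilibrium, inactive constraints, and closed-loop spectral radius $\lambda\in(0,1)$. We perturb it by functions whose $k$-th derivatives are bounded by $\delta q^{k^2/2}$ for all $k$.

If $q<\lambda^{-1/N}$ and the linearized equilibrium recursion is stable on polynomials, then for small $\delta$ the perturbed game has a unique equilibrium. It lies within $O(\delta)$ of the LQ equilibrium, uniformly in the horizon. If $q>\lambda^{-1/N}$ and the players have nonzero steady-state externalities along a slowest mode, then over long horizons arbitrarily small perturbations of one terminal cost move the equilibrium by a fixed distance. This holds for almost every initial state, although every decision problem stays strongly convex and the equilibrium stays unique. For such games, closeness in $C^\infty$ does not justify the LQ approximation, the quasi-policy approximation, or any refinement that uses finitely many derivatives along the trajectory.

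## 1. Introduction

Dynamic games model agents whose decisions interact over time [1]. When the agents act in a fixed order and observe the state, the natural solution concept is the *feedback Stackelberg equilibrium* (FSE). In an LQ game, a Riccati recursion computes it. In a nonlinear game, practical methods solve a sequence of LQ approximations [6, 10, 12, 13].

The accuracy of these methods is poorly understood. Each player's optimality condition contains the derivative of the next player's policy, so the first decision depends on derivatives whose order grows with the number of moves. Li, Sojoudi, Tomlin, and Fridovich-Keil [13], following Laine et al. [12], discard the higher policy derivatives and call the result a *quasi-policy*. They obtain a partial error analysis and leave the benefit of higher-order approximations as an open question.

A more basic question comes first. *If a game is close to a stable LQ game, is its FSE close to the LQ equilibrium, however long the horizon?* For one decision maker, horizon-independent sensitivity bounds require only a fixed number of derivatives [14]. We show that with two or more players, smallness in $C^\infty$ can be insufficient. What matters is the rate at which the derivatives grow with their order.

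We measure perturbations by
$$
\|g\|_{(q)}:=\sup_{k\ge0}\;q^{-k^2/2}\max\|D^kg\|,\qquad q\ge1, \tag{1.1}
$$
and identify the critical value
$$
q_*:=\lambda^{-1/N}.
$$
Here $N$ is the number of players and $\lambda\in(0,1)$ is the spectral radius of the closed loop over one stage. The LQ game is time-invariant and its constraints are inactive throughout. There are three results.

1. For $q<q_*$, under a finite-dimensional stability condition, every small perturbation of the dynamics and costs has a unique FSE. Its distance from the LQ equilibrium is bounded linearly in the perturbation, independently of the horizon (Theorem 5.1).
2. For $q>q_*$, under a nondegeneracy condition, vanishing perturbations cause a nonvanishing change in the unique FSE. With scalar controls and almost any initial state, every opening of a given length that is near the LQ opening can be produced exactly (Theorem 5.2).
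3. Under the same nondegeneracy condition, approximations of any fixed order have a worst-case error bounded below by a constant independent of the order (Corollary 5.3).

## 2. Related Works

Iterative LQ methods were developed for feedback Nash games in [6, 12], for feedback Stackelberg games in [13], and for mixed hierarchies in [10]. The convergence theorems in [10, 13] concern the approximate optimality conditions. The policy-gradient error bounds in [12, 13] involve the discarded derivatives, which those papers do not bound in terms of the game data. Our estimates concern the exact equilibrium and are stated in terms of the data.

The closest stability results that we know are in continuous time. Bressan and Shen [4] show that the Hamilton–Jacobi system for feedback Nash equilibria can be ill-posed. Bressan and Nguyen [3] prove that equilibria of scalar discounted LQ games generically persist under nonlinear perturbations. In discrete time, the same chain of derivatives appears in models of time-inconsistent saving [11], where Judd [8] proposed working with analytic functions to compensate for it. We are not aware of earlier work that locates the boundary between stability and instability.

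Several tools are borrowed. Weights of the form $q^{k^2/2}$ are the $q$-Gevrey weights of $q$-difference equations [15], and the related scale $\exp(c\log^2\omega)$ occurs in the pantograph equation [9]. Lemma A.1 is classical majorant calculus for Denjoy–Carleman classes [2, 5]. Our passage from linear to nonlinear instability follows the bootstrap idea of Guo and Strauss [7]. Theorem 5.2 resembles in spirit the theorem of Weinstein and Yildiz [16], which selects outcomes by perturbing high-order beliefs.

## 3. Feedback Stackelberg Games Near an LQ Game

We write a game with $N\ge2$ players and $T$ stages as a sequence of $H=NT$ moves. Move $t$ belongs to the player $a(t)\in\{1,\dots,N\}$ with $a(t)\equiv t \pmod N$. This player observes a position $y_t$ in a Euclidean space $E_t$ and chooses $u_t\in\mathbb R^{m_t}$ subject to $(y_t,u_t)\in Z_t$. The dynamics and the cost of player $i$ are
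$$
y_{t+1}=f_t(y_t,u_t),\qquad J^i=\sum_{t=1}^H\ell_t^i(y_t,u_t)+\ell_{H+1}^i(y_{H+1}).
$$
The information structure of [13] is obtained by letting the position consist of the state and the controls already chosen in the current stage.

An FSE is a sequence of policies $\pi_t$ such that, at every position $y$, the control $\pi_t(y)$ minimizes the mover's cost-to-go given the later policies. A local FSE requires only local minimizers.

### 3.1. The Reference LQ Game

**Assumption 3.1.** The reference game has affine dynamics and quadratic costs. Its spaces, stage data, and constraint sets are $N$-periodic in $t$, and the following hold.

(a) There are $N$-periodic quadratic functions $V_t^i$ and affine policies $\pi_t^*$ with $\ell^i_{H+1}=V^i_{H+1}$. Writing $Q_t^i:=\ell_t^i+V_{t+1}^i\circ f_t$, the function $Q_t^{a(t)}(y,\cdot)$ is strongly convex with minimizer $\pi_t^*(y)$. Each difference $Q_t^i(y,\pi_t^*(y))-V_t^i(y)$ is constant in $y$.

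(b) Let $A_t$ be the linear part of $y\mapsto f_t(y,\pi_t^*(y))$. The spectral radius $\lambda$ of $A_N\cdots A_1$ lies in $(0,1)$.

(c) Positions range over compact convex sets $X_t$ with nonempty interior. The sets $Z_t\subset X_t\times\mathbb R^{m_t}$ are compact and convex, and $f_t(Z_t)\subset X_{t+1}$. For some $\epsilon_0>0$, $Z_t$ contains every $(y,u)$ with $y\in X_t$ and $|u-\pi_t^*(y)|\le\epsilon_0$.

Part (c) confines play to a bounded region without affecting the LQ equilibrium. By (b), the closed loop has a unique $N$-periodic orbit, which we call the steady state. We translate it to the origin. The closed-loop maps are then $A_t$, and $0\in X_t$. We denote the LQ equilibrium trajectory from $y_1$ by $(y_t^*,u_t^*)$.

### 3.2. Perturbed Games

A *perturbed game* adds smooth functions to the dynamics and costs, keeping $f_t(Z_t)\subset X_{t+1}$. These functions may depend on $t$. Smoothness on a compact set means that the function has a $C^\infty$ extension to a neighborhood. The *$q$-size* of the perturbation is the largest norm (1.1) among the added functions, each taken on its domain.

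**Definition 3.2.** A perturbed game is **regular** if backward induction yields, at every move, a smooth cost-to-go for the mover with two properties. Its Hessian in $u$ is at least half of the reference Hessian throughout $Z_t$. For each $y\in X_t$, its minimizer satisfies $|u-\pi_t^*(y)|<\epsilon_0$.

A regular game has exactly one FSE, which is also its only local FSE. Its policies are smooth and its constraints are inactive.

## 4. The Linearized Equilibrium Recursion

Write $u=\pi_t^*(y)+S_tv$, where $S_t$ is the inverse square root of the mover's reference Hessian. In these coordinates, up to additive constants in the costs,
$$
f_t=A_ty+B_tv,\qquad Q_t^i=V_t^i(y)+\beta_t^i(y)\cdot v+\tfrac12v^\top C_t^iv. \tag{4.1}
$$
The maps $\beta_t^i$ are affine, $\beta_t^{a(t)}=0$, and $C_t^{a(t)}=I$.

Suppose the values at position $t+1$ change by $w=(w^1,\dots,w^N)$. To first order, the mover chooses $v=-B_t^\top\nabla w^{a(t)}(A_ty)$. The values at position $t$ then change by
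$$
(L_tw)^i(y):=w^i(A_ty)+b_t^i(y)\cdot\nabla w^{a(t)}(A_ty),\qquad b_t^i:=-B_t\beta_t^i. \tag{4.2}
$$
We call $b_t^i$ the *externality* of move $t$ on player $i$. The operator $L_t$ does not raise the degree of a polynomial.

**Assumption 4.1 (Stability on polynomials).** Every eigenvalue of $L_1\cdots L_N$, acting on $N$-tuples of polynomials modulo constants, has modulus less than one.

In degrees one and two, this is linear stability of the Riccati recursion. Only finitely many degrees need checking, because the diagonal block of degree $k$ tends to zero as $k\to\infty$, by (A.5) below. The assumption holds automatically when the externalities are constant, since the eigenvalues are then products of closed-loop eigenvalues.

**Assumption 4.2 (Nonzero externalities).** The matrix $(A_N\cdots A_1)^\top$ has a possibly complex eigenvector $\zeta_{N+1}$, with eigenvalue of modulus $\lambda$, such that the vectors $\zeta_t:=A_t^\top\zeta_{t+1}$ satisfy
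$$
b_t^{a(t-1)}(0)\cdot\zeta_{t+1}\ne0,\qquad t=1,\dots,N.
$$

**Remark 4.3.** Suppose that every player can affect this slowest mode, that is, $B_t^\top\zeta_{t+1}\neq0$. Adding a linear function of $v$ to each $\ell_t^{a(t-1)}$ preserves Assumptions 3.1 and 4.1, and almost every such addition gives Assumption 4.2. The assumption fails for games with identical costs, two-player zero-sum games, and games with linear dynamics and purely quadratic costs.

## 5. From LQ Games to Nearby Nonlinear Games

### 5.1. Uniform Stability Below the Threshold

**Theorem 5.1.** *Let Assumptions 3.1 and 4.1 hold, and let $1\le q<q_*$. There are $\delta_0>0$ and $C$, independent of $T$, such that every perturbed game of $q$-size $\delta\le\delta_0$ is regular. For every $y_1\in X_1$ and every $t\le H$, its unique FSE satisfies*
$$
\max_{X_t}|\pi_t-\pi_t^*|+|u_t-u_t^*|+|y_{t+1}-y_{t+1}^*|\le C\delta.
$$

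*Proof.* See Appendix B. ∎

Analytic and Gevrey functions have finite norm (1.1) for every $q>1$. The theorem therefore covers small multiples of all such functions, including the usual compactly supported bump functions.

### 5.2. Instability Above the Threshold

**Theorem 5.2.** *Let Assumptions 3.1 and 4.2 hold. There are nonzero vectors $\xi_t\in E_t$ and a finite union of hyperplanes $\mathcal N\subset E_1\setminus\{0\}$ with the following property.*

*For every $y_1\in X_1\setminus\mathcal N$ and $m\ge1$, there is $c>0$ such that, for every $k_0\ge0$, all sufficiently large $T$, and all $z\in[-c,c]^m$, one can add an entire function $g$ to the terminal cost of player $N$ so that:*

1. *The perturbed game is regular.*
2. *Its unique FSE satisfies $\xi_{t+1}\cdot(y_{t+1}-y_{t+1}^*)=z_t$ for $t=1,\dots,m$.*
3. *The derivatives of $g$ of orders $0,\dots,k_0$ vanish at $y_{H+1}^*$.*
4. *With $C$ independent of $T$, $z$, and $k$,*
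$$
\max_{X_{H+1}}\|D^kg\|\le\lambda^{NT^2/2}\,T^{CT}\,(C\lambda^{-T})^k,\qquad k\ge0. \tag{5.1}
$$

*In particular, $\|g\|_{(q)}\to0$ as $T\to\infty$ for every $q>q_*$. If the controls are scalar, the first $m$ equilibrium controls can be given any values in a fixed neighborhood of $(u_1^*,\dots,u_m^*)$.*

*Proof.* See Appendix B. ∎

When all three assumptions hold, the two theorems show that $q_*$ is the exact threshold. By (5.1), every fixed $C^k$ norm of $g$ decays faster than exponentially in $T$, while its effect on the opening stays fixed.

### 5.3. Consequences for Quasi-Policy Approximations

Call a condition on a trajectory a *test of order $k_0$* if it depends on the game only through derivatives of order at most $k_0$ along that trajectory. Without active constraints, the quasi-policy conditions of [12, 13] form a test of order two, and they accept the equilibrium of an LQ game.

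**Corollary 5.3.** *Let Assumptions 3.1 and 4.2 hold, and fix $y_1\in X_1\setminus\mathcal N$. There is $c'>0$ with the following property for every $k_0$. Any test of order $k_0$ that accepts the reference equilibrium also accepts a trajectory at distance at least $c'$ from the unique FSE, in a sequence of regular games whose perturbations tend to zero in $C^\infty$.*

The threshold also determines how large a perturbation of length scale $1/\omega$ can safely be.

**Corollary 5.4.** *Let all three assumptions hold. Fix $y_1\in X_1\setminus\mathcal N$ and a sufficiently small $\epsilon>0$. Call an amplitude $\alpha$ safe at frequency $\omega$ if every terminal perturbation with $\max\|D^kg\|\le\alpha\omega^k$ for all $k$ gives, at every horizon, a regular game whose trajectory stays within $\epsilon$ of the LQ trajectory. The supremum $\alpha(\omega)$ of the safe amplitudes satisfies*
$$
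\log\alpha(\omega)=-(1+o(1))\,\frac{N\log^2\omega}{2\log(1/\lambda)}\qquad(\omega\to\infty).
$$

Both corollaries are proved in Appendix B.

## 6. An Example

Two players alternate in controlling $y_{t+1}=\sqrt\lambda\,y_t+u_t$, with $|y_t|\le1$ and $|u_t|\le1-\sqrt\lambda$. The mover pays $u_t^2/2$ and the other player pays $-u_t$. The equilibrium policies and values are zero, and the externality on the other player is $1$. All three assumptions hold, with $q_*=\lambda^{-1/2}$.

A leading-order calculation explains this value. Put a wave of frequency $q_*^H$ in the last mover's terminal cost. At each backward step, the mover reacts to the wave's slope and passes that slope into the other player's value. This multiplies the amplitude by the frequency, after which the dynamics divide the frequency by $q_*$.

The total gain is about $q_*^{H^2/2}$. A wave of amplitude $q_*^{-H^2/2}$ therefore has an effect of order one. Its $k$-th derivative has size
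$$
q_*^{kH-H^2/2}\le q_*^{k^2/2},
$$
with equality at $k=H$.

## 7. Conclusions

Under Assumptions 3.1, 4.1, and 4.2, the LQ approximation of an FSE is uniformly valid for small perturbations whose derivatives grow like $q^{k^2/2}$ with $q<\lambda^{-1/N}$. It fails for $q>\lambda^{-1/N}$, even among games with unique equilibria and strongly convex decision problems. Horizon-independent guarantees near such games must therefore use more than a finite number of derivatives of the data.

We have not treated the endpoint $q=q_*$ or active constraints. The exact threshold for games with zero steady-state externalities also remains open.

## Appendix A. Supplementary Results

Constants $C$ may change from line to line and never depend on $T$.

For any $\mu\in(\lambda^{1/N},1)$, the formula $\sup_{s\ge0}\mu^{-s}|A_{t+s-1}\cdots A_ty|$ defines $N$-periodic norms on the spaces $E_t$, and on their complexifications, in which $\|A_t\|\le\mu$. We use these norms below.

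Fix $q\ge1$. For a smooth map $g$ on a compact convex set, define
$$
|g|_k:=\max\|D^kg\|,\qquad \hat g_k:=\frac{|g|_k}{k!\,q^{k(k-1)/2}},\qquad [g]_r:=\sum_{k\ge1}\hat g_kr^k,\qquad \|g\|_r:=|g|_0+[g]_r.
$$
For tuples, $|\cdot|_k$ is the maximum over components. Linear changes of coordinates multiply $|g|_k$ by at most $C^k$. Thus $\|g\|_{(q)}\le\delta$ implies $\|g\|_r+\|Dg\|_r\le C_r\delta$ for every fixed $r$.

**Lemma A.1.** *The following estimates hold.*

1. *$\|g_1g_2\|_r\le\|g_1\|_r\|g_2\|_r$.*
2. *$[g\circ G]_r\le[g]_s$ whenever $[G]_r\le s$.*
3. *$\|Dg\|_s\le C_\theta r^{-1}[g]_r$ whenever $qs\le\theta r$ and $\theta<1$.*
4. *$[g]_r\le[g]_{r_0}^{\alpha}[g]_{r_1}^{1-\alpha}$ whenever $r=r_0^\alpha r_1^{1-\alpha}$ and $0<\alpha<1$.*

*Parts 1 and 2 remain true when the series in $r$ are truncated at a common order.*

*Proof.* Part 1 follows from the Leibniz rule and $\binom j2+\binom k2\le\binom{j+k}2$. For part 2, Faà di Bruno's formula gives
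$$
\frac{|g\circ G|_k}{k!}\le\sum_{j\ge1}\frac{|g|_j}{j!}\sum_{\substack{k_1+\dots+k_j=k\\k_p\ge1}}\ \prod_{p=1}^j\frac{|G|_{k_p}}{k_p!}.
$$
Counting pairs within and between blocks shows that $\binom j2+\sum_p\binom{k_p}2\le\binom k2$. Multiply by $r^kq^{-\binom k2}$ and sum. Part 3 follows from $\|Dg\|_s\le\sum_{k\ge0}(k+1)\hat g_{k+1}(qs)^k$. Part 4 is Hölder's inequality. ∎

Let $\Phi_tw$ be the exact change in the values at position $t$ when the values at position $t+1$ are $V_{t+1}+w$ and the data of move $t$ are perturbed. Let $v(y)$ be the resulting policy in the coordinates (4.1).

**Lemma A.2 (One move).** *Fix $\kappa>0$ with $q\mu\kappa<1$. There are $c_0>0$ and $C$ such that the following holds for $0<r\le1$. Put $e:=[w]_r$, and let the perturbation of move $t$ have $q$-size at most $\delta$. Then $[L_tw]_{\kappa r}\le Ce/r$.*

*If $e+\delta\le c_0r^2$, the move satisfies the requirements of Definition 3.2, and*
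$$
\|v\|_{\kappa r}+[\Phi_tw]_{\kappa r}\le C(e/r+\delta). \tag{A.1}
$$
*If also $q^2\mu\kappa<1$, then*
$$
\big\|v+B_t^\top(\nabla w^{a(t)})\circ A_t\big\|_{\kappa r}+[\Phi_tw-L_tw]_{\kappa r}\le C(e^2/r^3+\delta). \tag{A.2}
$$

*Proof.* We omit $t$ and write $a=a(t)$. The bound on $Lw$ follows from Lemma A.1.

Let $\varphi$ be the perturbation of the dynamics. Let $\psi^i$ be the perturbation of $\ell^i$ plus $V^i_{t+1}(f+\varphi)-V^i_{t+1}(f)$. These functions and their first derivatives have norm $O(\delta)$ at every fixed radius. The mover minimizes
$$
\tfrac12|v|^2+\psi^a(y,v)+w^a(Ay+Bv+\varphi(y,v)).
$$
We have $|w|_1\le e/r$ and $|w|_2\le2qe/r^2$. The Hessian of this objective is therefore $I+O(c_0)$, and its gradient at $v=0$ is $O(e/r+\delta)$. For small $c_0$, the minimizer is unique and interior, and $|v|_0\le C(e/r+\delta)$. It is smooth by the implicit function theorem. With $G(y):=Ay+Bv(y)+\varphi(y,v(y))$,
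$$
v=-\nabla_v\psi^a(y,v)-(B+D_v\varphi(y,v))^\top(\nabla w^a)\circ G, \tag{A.3}
$$
$$
(\Phi w)^i=\beta^i\cdot v+\tfrac12v^\top C^iv+\psi^i(y,v)+w^i\circ G. \tag{A.4}
$$

Let $n(s)$ be $\|v\|_s$ truncated at an arbitrary order. It is continuous in $s$. Fix a small $\eta>0$ and take $c_0\le\eta$. If $s\le\kappa r$ and $n(s)\le\eta r$, the truncated series $[G]_s$ is at most $(\mu\kappa+C\eta)r$. Choose $\eta$ so that $q(\mu\kappa+C\eta)<1$. Lemma A.1 and (A.3) then give
$$
n(s)\le C(e/r+\delta)\le\eta r/2,
$$
after decreasing $c_0$. This bound holds at $s=0$, so by continuity it holds up to $s=\kappa r$. Letting the truncation order tend to infinity and using (A.4) proves (A.1).

For (A.2), choose $\eta$ so that $q^2(\mu\kappa+C\eta)<1$. Put $\Delta(y):=G(y)-Ay$, so that $\|\Delta\|_{\kappa r}\le C(e/r+\delta)$. Since $X_{t+1}$ is convex,
$$
F(G(y))-F(Ay)=\int_0^1DF(Ay+\tau\Delta(y))\,\Delta(y)\,d\tau
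$$
for $F=w^i$ and for $F=\nabla w^a$. Applying Lemma A.1(3) at most twice bounds the norms of these differences by $Cer^{-2}(e/r+\delta)\le C(e^2/r^3+\delta)$. Substitution in (A.3) and (A.4) proves (A.2). ∎

**Lemma A.3 (Linear decay).** *Let Assumptions 3.1 and 4.1 hold, and let $q\mu<1$. There is $\vartheta<1$ such that $[L_t\cdots L_{s-1}w]_1\le C\vartheta^{s-t}[w]_1$ for all $s\ge t$.*

*Proof.* Since the externalities are affine, (4.2) gives
$$
|L_tw|_k\le C\mu^k\big((k+1)|w|_k+|w|_{k+1}\big). \tag{A.5}
$$
Hence $\widehat{(L_tw)}_k\le C(k+1)(q\mu)^k(\hat w_k+\hat w_{k+1})$. For a sufficiently large $K$, the tail $\tau(w):=\sum_{k>K}\hat w_k$ satisfies $\tau(L_tw)\le\tau(w)/2$.

Let $\Pi w$ be the Taylor polynomial of degree $K$ at the origin. Taylor's theorem on $X_t$ gives $[w-\Pi w]_1\le C\tau(w)$ and $[\Pi w]_1\le C[w]_1$. If $w_t=L_tw_{t+1}$, then
$$
\Pi w_t=L_t\Pi w_{t+1}+\Pi L_t(w_{t+1}-\Pi w_{t+1}).
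$$
Modulo constants, this is a periodic finite-dimensional recursion. It is exponentially stable by Assumption 4.1, and its forcing is $O(2^{-(s-t)}[w_s]_1)$. Both parts of $w_t$ therefore decay exponentially. ∎

For the next lemma, put $h:=\log q_*$ and fix the auxiliary parameters
$$
q=\exp(0.01h),\qquad\mu=\exp(-0.99h),\qquad\sigma=\exp(-0.96h). \tag{A.6}
$$
They satisfy $\mu<\sigma<1$ and $q^2\mu/\sigma<1$. Write $\jmath=\sqrt{-1}$. Given vectors $\xi_t$ and a solution of $W_t=L_tW_{t+1}$, define its linear effect on move $t$ by
$$
\mathcal D_t(W):=-(B_t^\top\xi_{t+1})\cdot B_t^\top\nabla W_{t+1}^{a(t)}(y_{t+1}^*).
$$

**Lemma A.4 (Growing waves).** *Let Assumptions 3.1 and 4.2 hold. There are real vectors $\xi_t$ satisfying*
$$
\xi_t=A_t^\top\xi_{t+1},\qquad B_t^\top\xi_{t+1}\ne0,\qquad|\xi_t|\le Ce^{ht},
$$
*and a finite union of hyperplanes $\mathcal N\not\ni0$, with the following property. For each $\omega\ge1$ and $H$, there is a scalar $c_{H+1}$ with $|c_{H+1}|\le\exp(-hH^2/2+CH\log H)$ such that the solution of*
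$$
W_t=L_tW_{t+1},\qquad W_{H+1}=\big(0,\dots,0,\ c_{H+1}e^{\jmath\omega\xi_{H+1}\cdot y}\big)
$$
*satisfies*
$$
[W_t]_{\sigma^t}\le C_\omega e^{-0.4ht^2},\qquad1\le t\le H+1. \tag{A.7}
$$
*Moreover, for fixed $y_1\in X_1\setminus\mathcal N$ and fixed $t$, there is $K_t\ne0$ such that*
$$
\mathcal D_t(W)=e^{\jmath\omega\xi_1\cdot y_1}\,\omega^{1-t}\big(K_t+O(1/\omega)+o(1)\big). \tag{A.8}
$$
*The $O$ term is uniform in $H$. The $o$ term tends to zero as $H\to\infty$, uniformly in $\omega$.*

*Proof.* *Step 1: frequencies.* Let $\nu$ be the eigenvalue in Assumption 4.2, and extend the vectors by $\zeta_{t+N}=\zeta_t/\nu$. Write $\bar b_t:=b_t^{a(t-1)}(0)$. Both $|\zeta_t|$ and $|\bar b_t\cdot\zeta_{t+1}|$ are comparable to $e^{ht}$.

Set $\xi_t:=\operatorname{Re}(e^{\jmath\theta}\zeta_t)$. The set of $\theta\in[0,2\pi]$ for which $|\bar b_t\cdot\xi_{t+1}|<\eta t^{-2}|\bar b_t\cdot\zeta_{t+1}|$ has measure $O(\eta t^{-2})$. For small $\eta$, these sets do not cover the interval. We can therefore fix $\theta$ so that
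$$
|\bar b_t\cdot\xi_{t+1}|\ge C^{-1}t^{-2}e^{ht}\qquad\text{for all }t\ge1. \tag{A.9}
$$
Since $\bar b_t$ lies in the range of $B_t$, this also gives $B_t^\top\xi_{t+1}\ne0$.

Put $\gamma_t:=\jmath\omega\,\bar b_t\cdot\xi_{t+1}$, $c_1:=1$, and $c_{t+1}:=c_t/\gamma_t$. By (A.9),
$$
|c_t|\le\exp\big(-ht^2/2+Ct\log(t+1)\big). \tag{A.10}
$$

*Step 2: amplitudes.* We have $W_t=c_tP_t(y)e^{\jmath\omega\xi_t\cdot y}$ for polynomial tuples $P_t$. By (4.2),
$$
P_t^i(y)=\chi_t^i(y)P_{t+1}^{a(t)}(A_ty)+\mathcal E_t^i(y), \tag{A.11}
$$
where
$$
\chi_t^i(y):=\frac{b_t^i(y)\cdot\xi_{t+1}}{\bar b_t\cdot\xi_{t+1}},\qquad
\mathcal E_t^i(y):=\frac{P_{t+1}^i(A_ty)+b_t^i(y)\cdot\nabla P_{t+1}^{a(t)}(A_ty)}{\gamma_t}.
$$
Choose $R$ so that the complex ball of radius $R$ contains the $3$-neighborhood of every $X_t$. On this ball, (A.9) gives $|\chi_t^i|\le C_0t^2$ for some $C_0\ge1$. The function $\chi_t:=\chi_t^{a(t-1)}$ also satisfies $|\chi_t(y)-1|\le Ct^2|y|$.

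Fix $s\ge1$. For $s\le t\le H+1$, take suprema over the complex ball of radius $R\sigma^{t-s}$ and set
$$
M_t:=\max\Big\{\sup|P_t^{a(t-1)}|,\ (C_0t^2)^{-1}\max_i\sup|P_t^i|\Big\}.
$$
Then $M_{H+1}=1$. The map $A_t$ sends the $t$-th ball into the next one with margin $(\sigma-\mu)R\sigma^{t-s}$. Cauchy's estimate gives
$$
|\mathcal E_t^i|\le C|\gamma_t|^{-1}\sigma^{-t}M_{t+1}\le\omega^{-1}\varepsilon_tM_{t+1},\qquad\varepsilon_t:=Ct^2e^{-0.04ht}. \tag{A.12}
$$
It follows that
$$
M_t\le(1+Ct^2\sigma^{t-s}+\varepsilon_t)M_{t+1}.
$$
The factors with $t\ge2s$ have a product bounded independently of $s$. Each of the other $s$ factors is at most $Cs^2$. Thus $M_s\le\exp(Cs\log(s+1))$, uniformly in $H$ and $\omega$.

Cauchy's estimate for multilinear derivatives gives $|P_s|_k\le k!(e/3)^kC_0s^2M_s$ on $X_s$. Hence
$$
\|P_s\|_1\le\exp(Cs\log(s+1)).
$$
Finally, $\omega|\xi_t|\sigma^t\le C\omega e^{0.04ht}$, so
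$$
\|e^{\jmath\omega\xi_t\cdot y}\|_{\sigma^t}\le e\max_{k\ge0}\frac{(C\omega e^{0.04ht})^k}{q^{k(k-1)/2}}\le\exp(0.08ht^2+C_\omega t).
$$
Together with (A.10) and Lemma A.1(1), these bounds prove (A.7).

*Step 3: the effect on the trajectory.* Take $s=1$ in Step 2. Then all $M_t$ are bounded by one constant, and $y_t^*$ belongs to the $t$-th ball. Equations (A.11) and (A.12) give
$$
P_t^{a(t-1)}(y_t^*)=\prod_{p=t}^H\chi_p(y_p^*)+O(1/\omega).
$$
Each factor is an affine function of $y_1$ that equals $1$ at the origin. Uniformly on $X_1$, it is $1+O(p^2\mu^p)$. Only finitely many factors can therefore vanish on $X_1$. Let $\mathcal N$ be the union of their zero sets. Outside $\mathcal N$, the product has a nonzero limit as $H\to\infty$.

For fixed $t$, Cauchy's estimate bounds $\nabla P_{t+1}^{a(t)}(y_{t+1}^*)$ uniformly in $H$ and $\omega$. Also, $\xi_{t+1}\cdot y_{t+1}^*=\xi_1\cdot y_1$. Therefore
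$$
\mathcal D_t(W)=-c_{t+1}e^{\jmath\omega\xi_1\cdot y_1}\Big(\jmath\omega|B_t^\top\xi_{t+1}|^2P_{t+1}^{a(t)}(y_{t+1}^*)+O(1)\Big).
$$
Since $c_{t+1}$ is a nonzero constant times $\omega^{-t}$, this proves (A.8). ∎

## Appendix B. Proofs of the Main Results

**Proof of Theorem 5.1.** Choose $\mu>\lambda^{1/N}$ with $q\mu<1$. Choose $0<\kappa_0<1<\kappa_1$ with $q^2\mu\kappa_0<1$ and $q\mu\kappa_1<1$.

Let $w_t$ be the difference between the perturbed and reference values. Put $e_t:=[w_t]_1$ and $R_t:=w_t-L_tw_{t+1}$. Whenever $e_{t+1}+\delta$ is small, Lemma A.2 with $r=1$ shows that move $t$ is regular and that
$$
[R_t]_{\kappa_1}\le C(e_{t+1}+\delta),\qquad[R_t]_{\kappa_0}\le C(e_{t+1}^2+\delta).
$$
Lemma A.1(4) and Young's inequality give, for every $\eta>0$,
$$
[R_t]_1\le\eta e_{t+1}+C_\eta(e_{t+1}^2+\delta).
$$

We have $e_{H+1}\le C\delta$. Suppose inductively that $e_s\le K\delta$ for all $s>t$. Summing the recursion with Lemma A.3 gives
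$$
e_t\le M\big(\delta+\eta K\delta+C_\eta(K^2\delta^2+\delta)\big),
$$
where $M$ is independent of $\eta$, $K$, and $T$. Choose $\eta=1/(2M)$, then $K$ sufficiently large, and then $\delta_0$ sufficiently small. This gives $e_t\le K\delta$ and closes the induction.

The game is therefore regular, and (A.1) bounds the policy error by $C\delta$. Finally,
$$
|y_{t+1}-y_{t+1}^*|\le\mu|y_t-y_t^*|+C\delta,
$$
which gives the bounds on positions and controls. ∎

**Proof of Theorem 5.2.** We use the parameters (A.6) and the objects of Lemma A.4.

*Step 1: prescribing the linear effect.* Consider the waves $W^{(p)}$ with frequencies $\omega=p\Omega$, for $p=1,\dots,m$. By (A.8), rescaling the rows and columns of $(\mathcal D_t(W^{(p)}))_{t,p\le m}$ gives
$$
(p^{1-t})_{t,p\le m}+O(1/\Omega)+o(1).
$$
The first term is an invertible Vandermonde matrix. Fix $\Omega$ sufficiently large. For all large $H$, the original matrix then has a uniformly bounded inverse.

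For $d\in\mathbb R^m$, take the complex combination of these waves whose linear effect is $d$, and then take its real part. This is a real solution of the linear recursion. It depends linearly on $d$ and still has effect $d$.

Subtract from its terminal value the Taylor polynomial of degree $k_0$ at $y_{H+1}^*$. This polynomial has coefficients bounded by $|d|\exp(-hH^2/2+O_{k_0}(H\log H))$. Propagating it backward multiplies its coefficients by at most $C_{k_0}^H$. Its contribution at position $t$ is thus $o(1)|d|e^{-0.4ht^2}$, uniformly for $t\le H+1$.

For all large $H$, we have obtained a real solution $W$ with $W_{H+1}=(0,\dots,0,g)$ and
$$
[W_t]_{\sigma^t}\le C|d|e^{-0.4ht^2},\qquad\big|(\mathcal D_t(W))_{t\le m}-d\big|\le|d|/4. \tag{B.1}
$$
Here $C$ is independent of $k_0$. The function $g$ is entire and has property 3. For $|d|\le1$, it satisfies (5.1), because $e^{-hH^2/2}=\lambda^{NT^2/2}$ and $e^{hH}=\lambda^{-T}$.

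*Step 2: the nonlinear remainder.* Let $w_t$ be the exact value perturbations, with $w_{H+1}=W_{H+1}$. Put $\varrho_t:=[w_t-W_t]_{\sigma^t}$. Suppose inductively that $\varrho_s\le|d|e^{-0.4hs^2}$ for all $s>t$.

For sufficiently small $|d|$, independently of $s$ and $H$, we then have
$$
[w_{s+1}]_{\sigma^{s+1}}\le C|d|e^{-0.4h(s+1)^2}\le c_0\sigma^{2(s+1)},\qquad t\le s\le H.
$$
Lemma A.2 applies with $r=\sigma^{s+1}$, $\kappa=1/\sigma$, and $\delta=0$. These moves are regular, and
$$
\varrho_s\le Ce^{hs}\varrho_{s+1}+C|d|^2e^{3hs-0.8hs^2}.
$$
Since $\varrho_{H+1}=0$, iteration gives
$$
\varrho_t\le|d|^2\sum_{s=t}^HC^{s-t+1}e^{h(s^2-t^2)/2}e^{3hs-0.8hs^2}\le C'|d|^2e^{-ht^2/2}. \tag{B.2}
$$
The last step uses the convergence of $\sum_sC^se^{3hs-0.3hs^2}$. For $|d|\le1/C'$, the induction closes. This proves property 1.

*Step 3: prescribing the exact effect.* Let $y_t$ be the perturbed equilibrium trajectory, and define
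$$
\Psi_t(d):=\xi_{t+1}\cdot B_tv_t(y_t),\qquad t\le m.
$$
The map $\Psi$ is continuous, by repeated use of the implicit function theorem. For $t\le m$, (A.1) gives $y_t-y_t^*=O(|d|)$. Equations (B.1) and (B.2) give $|W_{t+1}|_2=O(|d|)$ and $|w_{t+1}-W_{t+1}|_1=O(|d|^2)$. Thus (A.2) yields
$$
\Psi_t(d)=\mathcal D_t(W)+O(|d|^2).
$$
There is therefore $d_0>0$, independent of $H$ and $k_0$, such that $|\Psi(d)-d|\le|d|/2$ for $|d|\le d_0$.

If $|\bar d|\le d_0/2$, the continuous map $d\mapsto\bar d+d-\Psi(d)$ sends the ball of radius $d_0$ into itself. Brouwer's theorem gives $d$ with $\Psi(d)=\bar d$. Since $\xi_t=A_t^\top\xi_{t+1}$,
$$
\xi_{t+1}\cdot(y_{t+1}-y_{t+1}^*)=\sum_{s=1}^t\Psi_s(d).
$$
Taking $\bar d_t=z_t-z_{t-1}$, with $z_0=0$, proves property 2 for $c=d_0/(4\sqrt m)$.

If the controls are scalar, the condition $B_t^\top\xi_{t+1}\ne0$ makes $(u_1,\dots,u_m)\mapsto z$ an affine bijection. This proves the assertion about scalar controls.

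Finally, for any $q>1$ in (1.1), dividing (5.1) by $q^{k^2/2}$ and maximizing over $k$ gives
$$
\log\|g\|_{(q)}\le-\frac{T^2\log(1/\lambda)}2\Big(N-\frac{\log(1/\lambda)}{\log q}\Big)+O(T\log T).
$$
The right side tends to $-\infty$ when $q>q_*$. ∎

**Proof of Corollary 5.3.** Apply Theorem 5.2 with $m=1$ and $z_1=c$. Along the LQ trajectory, the perturbed and reference games have the same derivatives through order $k_0$. The test therefore accepts this trajectory in the perturbed game. The unique FSE satisfies $|y_2-y_2^*|\ge c/|\xi_2|=:c'$, which is independent of $k_0$. By (5.1), the perturbations tend to zero in $C^\infty$ as $T\to\infty$. ∎

**Proof of Corollary 5.4.** For $1<q<q_*$, the derivative bounds imply
$$
\|g\|_{(q)}\le\alpha\exp\Big(\frac{\log^2\omega}{2\log q}\Big).
$$
Theorem 5.1 gives $\log\alpha(\omega)\ge-\log^2\omega/(2\log q)-C_{q,\epsilon}$. Letting $\omega\to\infty$ and then $q\uparrow q_*$ proves the lower bound.

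For the upper bound, take $\epsilon<c'$. Let $T$ be the largest integer with $C\lambda^{-T}\le\omega$, where $C$ is the constant in (5.1). The perturbation used in Corollary 5.3 shows that the amplitude $\lambda^{NT^2/2}T^{CT}$ is not safe. Since $T=\log\omega/\log(1/\lambda)+O(1)$, the result follows. ∎
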